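# On Gaps in the Consensus-Optimality Trade-off in Collaborative Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized consensus-based distributed SGD has a parameter $\omega$ that is meant to place the agents anywhere between full agreement and independent training. We ask whether all the intermediate states exist when the agents train deep networks and agreement is measured on predictions. For ReLU networks of depth $D\ge3$ with conflicting data and small weight decay, they do not. Near-minimizers of the algorithm's Lyapunov function miss a whole interval of disagreement levels, whatever the value of $\omega$, the step size and the number of consensus steps. We show that the jump across this interval occurs at a sharp threshold, and we prove a related gap for all fixed points of bounded energy. For deep linear networks we find optimal constants that depend on the depth alone. For scalar-output linear networks, and for scalar-output ReLU networks on orthonormal inputs, we determine the limiting objective exactly: depth replaces the consensus penalty by its $D$-th root.

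## 1 Introduction

In collaborative deep learning, agents with private data alternate between gradient steps and averaging with their neighbors [1, 2]. Jiang, Balu, Hegde and Sarkar [1] gave two ways to adjust the balance between these operations. Their i-CDSGD algorithm averages $\tau$ times per gradient step. Their g-CDSGD algorithm mixes the two operations with a weight $\omega$, which they present as a way to cover the "full spectrum" between consensus and disagreement.

The analysis in [1] measures consensus on the *parameters* of the agents, while the experiments measure it on *predictions*, through differences in accuracy. A deep network can rescale its layers so that a tiny difference in parameters produces a large difference in predictions. This leads to our question: **can $\omega$ and $\tau$ produce every level of disagreement in the predictions?**

**Our contributions**: We show that the answer depends on the number $D$ of layers. We work with a small weight decay $\varepsilon$. Specifically, we:

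- (**Gap**) prove that for $D\ge3$ an interval of disagreement levels is missed by near-minimizers, uniformly over the tuning parameters (Theorem 1);
- (**Threshold**) prove that for $D\ge2$ the predictions reach consensus at a sharp coupling threshold of order $\varepsilon^{1-D}$ (Theorem 2);
- (**Fixed points**) prove a gap for all fixed points of bounded energy (Theorem 3), and optimal constants for the stable fixed points of linear networks (Theorem 4);
- (**Exact limit**) identify the limiting objective in prediction space (Theorem 5);
- (**Topology**) show, for a model problem, that a large ring closes the gap at depth three and that no graph with edge weights bounded below closes it at depth four or more (Proposition 2).

Theorems 1–3 allow convolutions, max pooling, biases, arbitrary widths and unbalanced data. Table 1 compares the results with earlier work.

*Table 1: Comparisons between different analyses*

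| Work | Model | Varied | Points covered | Conclusion |
|---|---|---|---|---|
| [1] | smooth, Lipschitz | $\omega,\tau$ | iterates | upper bound on parameter disagreement |
| [3] | strongly convex | coupling | minimizer | monotone path from local to global models |
| [7] | one linear network | weight decay | global minimizers | jump to the zero network |
| Theorems 1, 2 | $N$ ReLU networks | $\alpha,\omega,\tau$ | (near-)minimizers | gap and sharp threshold |
| Theorem 3 | $N$ ReLU networks | $\alpha,\omega$ | fixed points | gap in the consensus penalty |
| Theorem 4 | $N$ linear networks | $\alpha,\omega$ | stable fixed points | optimal constants |

**Related work**: For strongly convex losses, Hanzely and Richtárik [3] describe the path of minimizers as the coupling grows, and Versini et al. [4] expand the bias of the fixed point. For deep networks, [5, 6] study and control the distance between the agents' parameters.

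The closest result that we know is due to Ziyin and Ueda [7]; see also [8]. They show that a single deep linear network collapses to zero as its weight decay *increases*, continuously for $D=2$ and discontinuously for $D\ge3$. Our transition has the same dependence on depth, but it concerns the differences between several networks and persists as the weight decay *vanishes*. Its consensus phase is the best common model, and its other phase escapes to infinity in parameter space.

Several ingredients come from elsewhere. Layer rescaling was used by Dinh et al. [9] to change sharpness. The exponent $2/D$ is familiar from representation costs of single networks [10, 11]. Saunshi et al. [12] observed the growth of a shared layer under conflicting tasks in two-layer linear meta-learning. We differentiate along definable curves as in the theory of asymptotic critical values [13], which was applied to neural networks in [14].

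**Outline**: Section 2 states the problem. Section 3 recalls the algorithms and gives three lemmas. Section 4 contains the main results, Section 5 solves two examples, and Section 6 concludes. The proofs are in Supplementary Section A.

## 2 Problem Formulation

There are $N$ agents with parameters $\Theta=(\theta^1,\dots,\theta^N)$ and interaction matrix $\Pi$. For any tuple $Z=(z^1,\dots,z^N)$ with mean $\bar z$, write $\bar Z=(\bar z,\dots,\bar z)$, $Z^\perp=Z-\bar Z$, and
$$|Z|^2=\frac1N\sum_j\|z^j\|^2,\qquad \mathcal E(Z)=\frac1{2N}\sum_{j,l}(\Pi^\tau)_{jl}\|z^j-z^l\|^2 .$$

**Assumption 1.** $\Pi$ is symmetric and doubly stochastic, and $\delta:=1-\max\{|\lambda_2|,|\lambda_N|\}>0$, where $\lambda_i$ is its $i$-th largest eigenvalue.

Let $Q=I-\Pi^\tau$, acting on the agent index. Then $\mathcal E(Z)=\frac1N\langle Z,QZ\rangle$, so for every $\tau\ge1$,
$$\delta|Z^\perp|^2\le\mathcal E(Z)\le2|Z^\perp|^2. \tag{1}$$

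**Definition 1.** A *network of depth $D$* maps an input $z_0$ to $z_D$ by $z_l=\sigma_l(W_lz_{l-1}+c_l)$. Each $W_l$ and each $c_l$ is a linear function of its own block of $\theta$. Each $\sigma_l$ is continuous, piecewise linear and positively homogeneous, and $\sigma_D$ is the identity. The network is *linear* if every $\sigma_l$ is the identity.

The convolutional network of [1], read at its logits, has this form with $D=6$.

Let $\phi(\theta)\in\mathbb R^m$ list the outputs on a fixed finite set of inputs. The predictions of the agents are $U=\phi(\Theta)=(\phi(\theta^j))_j$, and their *disagreement* is $|U^\perp|$. On a ball of radius $R\ge1$, induction on $l$ shows that $z_l$ has norm $O(R^l)$ and Lipschitz constant $O(R^{l-1})$ in $\theta$. Hence there is a constant $\Lambda$ with
$$\|\phi(\theta)-\phi(\theta')\|\le\Lambda R^{D-1}\|\theta-\theta'\|\qquad(\|\theta\|,\|\theta'\|\le R). \tag{2}$$

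The analysis in [1] requires coercive objectives. Because layers can be rescaled, a deep network's loss needs a regularizer to be coercive, and we use weight decay.

**Assumption 2.** Agent $j$ has objective $f_j(\theta)=\ell_j(\phi(\theta))+\frac\varepsilon2\|\theta\|^2$ with $\varepsilon>0$. Each $\ell_j$ is nonnegative, $C^2$ and definable, and $\|\nabla\ell_j\|^2\le h^2(1+\ell_j)$ for a constant $h>0$.

"Definable" refers to the real field with exponentiation, which is o-minimal [15, 16]. Least squares and cross-entropy satisfy Assumption 2. We write
$$\mathcal L(U)=\frac1N\sum_j\ell_j(u^j),\qquad \mathcal L_c=\inf_\theta\frac1N\sum_j\ell_j(\phi(\theta)),\qquad V_c=\min_\theta\frac1N\sum_jf_j(\theta).$$
Thus $\mathcal L_c$ is the best loss of a common model. We have $V_c\downarrow\mathcal L_c$ as $\varepsilon\to0$, and $V_c-\mathcal L_c=O(\varepsilon)$ if the infimum is attained.

**Assumption 3.** Some $\Theta^\circ$ whose agents differ only in the first layer satisfies $\Delta:=\mathcal L_c-\mathcal L(\phi(\Theta^\circ))>0$. In a network without biases, any single layer may replace the first.

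This says that the agents have something to gain by disagreeing. It holds, for example, if some agent has a nonzero first-layer gradient at a best common model. It fails if one model fits all the data perfectly.

## 3 Algorithms

### 3.1 Increasing consensus

We treat both algorithms through the update
$$\Theta_{k+1}=(1-\omega)\Pi^\tau\Theta_k+\omega\big(\Theta_k-\alpha\,\mathbf g(\Theta_k)\big),\qquad \alpha>0,\quad 0<\omega\le1, \tag{3}$$
where $\mathbf g$ stacks the gradients of the $f_j$. For $\tau=1$ this is g-CDSGD. For $\omega=\frac12$ it is the average of the identity and the i-CDSGD map, so it has the fixed points of i-CDSGD. The Nesterov variants in [1] also have the same fixed points.

The Lyapunov function of [1], divided by $\omega N$, is
$$V(\Theta)=\mathcal L(U)+\frac{a+p}2,\qquad a=\varepsilon|\Theta|^2,\quad p=\rho\,\mathcal E(\Theta),\quad \rho=\frac{1-\omega}{\omega\alpha}. \tag{4}$$
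Let $V^*=\min V$. The guarantees in [1] bound either $V-V^*$ or $\nabla V$, so we study both near-minimizers and stationary points.

A *fixed point* of the full-batch update is a solution of
$$g^j+\varepsilon\theta^j+\rho(Q\Theta)^j=0,\qquad g^j\in\partial(\ell_j\circ\phi)(\theta^j),\quad j=1,\dots,N, \tag{5}$$
where $\partial$ is the Clarke subdifferential. The relevant measure of coupling turns out to be
$$\kappa=\rho\,\varepsilon^{D-1}.$$
For instance, the step size $\alpha=\varepsilon^{D-1}$ gives $\kappa=(1-\omega)/\omega$.

### 3.2 Tools for the analysis

The first lemma compares what disagreement can gain with what it costs.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $U=\phi(\Theta)$. Then:

(a) $\mathcal L_c-\mathcal L(U)\le C_0|U^\perp|$, where $C_0=h\sqrt{2(1+\mathcal L_c)}$.

(b) $\kappa\,\mathcal E(U)\le\Lambda^2(\varepsilon+Na)^{D-1}p$.

(c) Under Assumption 3, $V^*\le\mathcal L_c-\Delta+\frac32|\Theta^\circ|^2\max\{\kappa^{1/D},\varepsilon\}$.

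The second lemma collects standard facts that let us differentiate a family of fixed points with respect to $\varepsilon$.

**Lemma 2.** (a) A bounded definable function $v(\varepsilon)$ has a limit as $\varepsilon\downarrow0$. Moreover, $\varepsilon v'\to0$ and $\varepsilon^2v''\to0$.

(b) Let $\mathcal A$ be a definable set of triples $(\varepsilon,\kappa,\Theta)$ with $\varepsilon>0$, and let $T$ be a definable map on $\mathcal A$. Suppose that $\varepsilon\to0$ and $T\to T_0$ along a sequence in $\mathcal A$. Then $T\to T_0$ along a definable $C^2$ curve $(\varepsilon,\kappa(\varepsilon),\Theta(\varepsilon))\in\mathcal A$, defined for all small $\varepsilon>0$.

The exact limit needs a more specific architecture.

**Assumption 4.** The network is fully connected, with no biases, one output and hidden widths at least two. Its activation is $z\mapsto\max\{z,\beta z\}$ with $\beta\in[0,1]$. Its inputs are the standard basis vectors of $\mathbb R^m$.

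For $\beta=1$, $\phi(\theta)$ is the regression vector of a linear network, so arbitrary data can be encoded in the $\ell_j$. For $\beta=0$, this describes ReLU networks on orthonormal inputs.

**Lemma 3.** Let Assumption 4 hold with $D\ge2$. If $\phi(\vartheta)=0$, then
$$\limsup_{\theta,\theta'\to\vartheta}\frac{\|\phi(\theta)-\phi(\theta')\|^2}{\|\theta-\theta'\|^2}\le S:=\Big(\frac{\|\vartheta\|^2}{D-1}\Big)^{D-1}.$$

The condition $\phi(\vartheta)=0$ is essential. A chain of equal positive weights gives $D(\|\vartheta\|^2/D)^{D-1}$, which exceeds $S$ for $D\ge3$.

## 4 Analysis and Main Results

### 4.1 Analysis for minimizers

**Theorem 1** (Gap in the trade-off). Let Assumptions 1–3 hold with $D\ge3$. There are constants $s_0,\eta_0,C>0$, independent of $\varepsilon,\alpha,\omega,\tau$, with the following property. If
$$\eta:=\varepsilon+(V_c-\mathcal L_c)+(V(\Theta)-V^*)\le\eta_0,$$
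then one of the following holds:

- (*consensus*) $|U^\perp|\le C\eta^{D/2}$ and $|\mathcal L(U)-\mathcal L_c|\le\eta$;
- (*disagreement*) $|U^\perp|\ge s_0$ and $\mathcal L(U)\le\mathcal L_c-s_0$.

In particular, if a best common model exists, no tuning gives a minimizer whose disagreement lies between $O(\varepsilon^{D/2})$ and $s_0$.

**Theorem 2** (Sharp threshold). Let Assumptions 1–3 hold with $D\ge2$, and fix $\tau$. There is $\kappa_c\in(0,\infty)$ such that, for fixed $\kappa>0$ and $\varepsilon\to0$, the global minimizers of $V$ satisfy
$$|U^\perp|\to0\quad\text{if }\kappa>\kappa_c,\qquad\qquad \liminf|U^\perp|>0\quad\text{if }\kappa<\kappa_c.$$

*Remark 1.* With $\alpha=\varepsilon^{D-1}$, the threshold is $\omega_c=1/(1+\kappa_c)$. For $D\ge3$ the limiting disagreement jumps there from $0$ to at least $s_0$. On both sides of the threshold, (1) gives
$$|\Theta^\perp|^2\le\frac p{\rho\delta}=O(\varepsilon^{D-1}). \tag{6}$$
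So the parameters reach consensus in both phases.

### 4.2 Analysis for fixed points

An algorithm need not find a global minimizer. The next result covers every fixed point of bounded energy, including saddles and points where the network is not differentiable.

**Theorem 3** (Gap for all fixed points). Let Assumptions 1 and 2 hold with $D\ge2$, and fix $\tau$ and $M$. Consider a sequence of fixed points with $V\le M$ and
$$(\varepsilon,\kappa,a,p)\to(0,\kappa_*,a_*,p_*),\qquad 0<\kappa_*<\infty.$$
Put $B=\Lambda^2h^2(1+M)(N(D-1))^{D-1}/\delta$. Then
$$a_*=(D-1)p_*\qquad\text{and}\qquad\kappa_*p_*\le Bp_*^{D-1}. \tag{7}$$
Consequently:

(a) If $\kappa_*>B(2M/D)^{D-2}$, then $p_*=0$ and $|U^\perp|\to0$.

(b) If $D\ge3$, then either $p_*=0$ and $|U^\perp|\to0$, or $p_*\ge(\kappa_*/B)^{1/(D-2)}$.

*Remark 2.* The usual consensus estimate, combined with (2), gives $|U^\perp|=O(1/\kappa)$ at such points. Part (a) replaces this by zero beyond a finite $\kappa$.

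Part (b) shows that slow tuning cannot leave consensus continuously. Fix $M$ and a range $0<\kappa_-\le\kappa\le\kappa_+$, and let $p_0=\frac12(\kappa_-/B)^{1/(D-2)}$. By compactness, for small $\varepsilon$ no fixed point in this range with $V\le M$ has $p=p_0$. A continuous branch of such points that starts below $p_0$ therefore stays below it, and its disagreement tends to zero uniformly.

For linear networks we can find the best constants. Call a fixed point *stable* if $\nabla^2V\succeq0$ there. This includes all local minimizers and all linearly stable fixed points of (3). For quadratic losses and $U^\perp\ne0$, define
$$t(U)=1/y^*,\qquad y^*=\arg\min_y\mathcal L(\bar U+yU^\perp).$$
Thus the agents have moved a fraction $t(U)$ of the way from consensus to the best fit in their own direction of disagreement.

**Theorem 4** (Optimal constants for linear networks). Let Assumptions 1 and 2 hold, with a linear network of depth $D\ge3$ and quadratic $\ell_j$. Fix $\tau$ and $\kappa>0$. Let $U$ be a limit, as $\varepsilon\to0$, of the predictions at stable fixed points with bounded $V$. If $U^\perp\neq0$, then $t(U)$ is well defined and
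$$t(U)\ge\frac{D-2}{2(D-1)}.$$
If the fixed points are global minimizers, then
$$t(U)\ge\frac{D-2}{D-1}.$$

These bounds do not depend on the graph, the widths, the data or $\kappa$. Proposition 1 shows that both are optimal.

### 4.3 The limiting objective

**Theorem 5** (Depth takes a root of the consensus penalty). Let Assumptions 1, 2 and 4 hold with $D\ge2$. Fix $\tau$ and $\kappa>0$, and define
$$V_0(U)=\mathcal L(U)+\frac D2\big(\kappa\,\mathcal E(U)\big)^{1/D}. \tag{8}$$
As $\varepsilon\to0$:

(a) If $\phi(\Theta)\to U$ along a sequence, then $\liminf V(\Theta)\ge V_0(U)$.

(b) For every $U$ there are $\Theta_\varepsilon$ with $\phi(\Theta_\varepsilon)=U$ and $V(\Theta_\varepsilon)\to V_0(U)$.

(c) Every limit point of the predictions at global minimizers of $V$ minimizes $V_0$. Every strict local minimizer of $V_0$ is a limit of predictions at local minimizers of $V$.

For $D=1$, formula (8) is the usual quadratic penalty. For $D=2$ the penalty is a seminorm, and for $D\ge3$ it has a cusp at consensus.

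## 5 Solvable Examples

Let $\ell_j(u)=\frac12\|u-y^j\|^2$ and $Y=(y^j)_j$. A minimizer of $V_0$ either equals $\bar Y$ or satisfies $U-Y+rQU=0$ with $r=\kappa^{1/D}\mathcal E(U)^{1/D-1}$. It therefore lies on the curve
$$U_r=(I+rQ)^{-1}Y,\qquad 0<r\le\infty,\qquad U_\infty=\bar Y. \tag{9}$$
At depth one, $r=\kappa$, so tuning traverses the whole curve. Deeper networks use the same curve but may skip part of it.

**Dense topology.** Take $\Pi=\mathbf 1\mathbf 1^T/N$, which is also the limit $\tau\to\infty$ on any graph. Then (9) is the segment $\bar Y+tY^\perp$, and $t(U)=t$ on it.

**Proposition 1.** Let $D\ge2$, $Y^\perp\ne0$ and $0<t<1$. For a suitable $\kappa$, the point $\bar Y+tY^\perp$ is a strict local minimizer of $V_0$ if $t>\frac{D-2}{2(D-1)}$, and the unique global minimizer if $t>\frac{D-2}{D-1}$.

At depth six, for example, the global minimizer jumps from consensus to $80\%$ of full disagreement.

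**Sparse topology.** Now let $\tau=1$, $m=N$ and $y^j=e_j$, so that each agent labels one input positively. The quantity $q=\frac1N\sum_ju^j_j$ runs from $1/N$ at consensus to $1$ at full disagreement.

**Proposition 2.** (a) Let $D\ge2$, and let $\Pi$ be the ring with weight $1/3$ on each agent and its two neighbors. A number $q\in(0,1)$ is a limit, as $N\to\infty$ with some fixed $\kappa$, of the values at global minimizers of $V_0$ if $q^2>\frac{D-3}{D-1}$. It is not such a limit if $q^2<\frac{D-3}{D-1}$.

(b) Let $D\ge4$, and let $\Pi$ satisfy Assumption 1 with all nonzero off-diagonal entries at least $\pi_0$. For every $\kappa$, each global minimizer of $V_0$ has
$$q\le\frac4N\qquad\text{or}\qquad q\ge\frac14\Big(\frac{\pi_0}{4096}\Big)^{1/(D-3)}.$$

So for these labels, a large ring restores the full spectrum at depth three, while the limit $\tau\to\infty$ removes half of it.

## 6 Conclusion and Future Work

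With conflicting data and small weight decay, networks of depth three or more have a gap in their consensus-optimality trade-off. The gap appears in the predictions while the parameters remain close to consensus. In the setting of Theorem 5, it is explained exactly by the $D$-th root in (8).

Our results describe near-minimizers and fixed points. They do not say which of these a stochastic run reaches, or how long it takes. Other open problems are the limiting objective for ReLU networks on correlated inputs and an analogue of Theorem 4 for ReLU networks.

## A Supplementary Materials

We use the following facts about definability. The first three are in [16], and the last is [17, Theorem 5.8].

- *Monotonicity.* A definable function on $(0,\varepsilon_0)$ is $C^2$, and constant or strictly monotone, near $0$.
- *Curve selection.* A point in the closure of a definable set is the limit of a continuous definable curve in that set.
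- *Choice.* A definable family of nonempty sets has a definable selection.
- *Chain rule.* If $f$ is definable and locally Lipschitz and $z$ is an absolutely continuous curve, then almost everywhere $(f\circ z)'=\langle g,z'\rangle$ for all $g\in\partial f(z)$.

### A.1 Proofs of main lemmas

**Proof of Lemma 1.** (a) By Assumption 2, each $\sqrt{1+\ell_j}$ is $h/2$-Lipschitz. Hence their root mean square $\sqrt{1+\mathcal L}$ is $h/2$-Lipschitz for $|\cdot|$.

Choose an agent $i$ with $\|u^i-\bar u\|\le|U^\perp|$, and let $U'=(u^i,\dots,u^i)$. Then $|U-U'|\le\sqrt2|U^\perp|$ and $\mathcal L(U')\ge\mathcal L_c$. Therefore
$$\sqrt{1+\mathcal L_c}-\sqrt{1+\mathcal L(U)}\le h|U^\perp|/\sqrt2 .$$
If $\mathcal L(U)\le\mathcal L_c$, multiply by the sum of the two roots, which is at most $2\sqrt{1+\mathcal L_c}$. Otherwise the claim is trivial.

(b) Let $R=\max\{1,\max_j\|\theta^j\|\}$, so that $\varepsilon R^2\le\varepsilon+Na$. By (2), $\mathcal E(U)\le\Lambda^2R^{2D-2}\mathcal E(\Theta)$. Multiply by $\kappa=\rho\varepsilon^{D-1}$.

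(c) Put $\mu=\max\{\kappa^{1/D},\varepsilon\}$ and $b=\sqrt{\mu/\varepsilon}\ge1$. Let $b_l=b^{1-D}$ for the layer in which the agents of $\Theta^\circ$ differ, and $b_l=b$ for the other layers. Multiply $W_l$ by $b_l$ and $c_l$ by $b_1\cdots b_l$. This multiplies $z_l$ by $b_1\cdots b_l$, so the predictions do not change.

Every parameter is multiplied by at most $b$, and every difference between agents by $b^{1-D}$. Thus the new point has
$$a\le\mu|\Theta^\circ|^2,\qquad p=\kappa\mu^{1-D}\mathcal E(\Theta^\circ)\le2\mu|\Theta^\circ|^2 .$$
Substituting in (4) proves the claim. ∎

**Proof of Lemma 2.** (a) By monotonicity, $v$ has a limit, and $\varepsilon v'$ has a limit in $[-\infty,\infty]$. If the latter were nonzero, $v$ would be unbounded, because $1/\varepsilon$ is not integrable at $0$. Applying this conclusion to the function $\varepsilon v'$ gives $\varepsilon v'+\varepsilon^2v''\to0$.

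(b) The image of $\mathcal A$ under $(\varepsilon,T)$ is definable and has $(0,T_0)$ in its closure. Select a definable curve in the image that tends to this point. Its first coordinate is positive and tends to zero, so it is eventually strictly monotone and can serve as the parameter. Lift the curve to $\mathcal A$ by definable choice. The lift is $C^2$ for small $\varepsilon$. ∎

**Proof of Lemma 3.** *Step 1: fixing the activations.* A pattern $\Gamma$ assigns a slope in $\{\beta,1\}$ to each pair of an input and a hidden unit. Using these slopes in place of the activation gives a polynomial map $\phi^\Gamma$.

Every segment in parameter space splits into finitely many intervals, on each of which $\phi$ equals some $\phi^\Gamma$. By continuity, only patterns with $\phi^\Gamma(\vartheta)=0$ occur near $\vartheta$. Integrating along segments, it suffices to show that the Jacobian of each such $\phi^\Gamma$ at $\vartheta$ has squared operator norm at most $S$.

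*Step 2: one input.* Absorb the slopes into the weights. This is a linear contraction of the parameters. It therefore suffices to treat a scalar product $A_D\cdots A_1=0$, where $A_1$ is a column, $A_D$ is a row and $\sum_l\|A_l\|_F^2\le\|\vartheta\|^2$.

Define the forward and backward vectors by
$$z_0=1,\quad z_l=A_lz_{l-1},\qquad \zeta_D=1,\quad\zeta_{l-1}=A_l^T\zeta_l .$$
The gradient with respect to $A_l$ is $\zeta_lz_{l-1}^T$, and $\zeta_l^TA_lz_{l-1}=0$ for every $l$. Let a hat denote normalization, with $\hat0=0$, and set
$$\mu_l=\|A_l\hat z_{l-1}\|^2,\qquad\nu_l=\|A_l^T\hat\zeta_l\|^2 .$$
With $P=I-\hat z_{l-1}\hat z_{l-1}^T$, the vanishing product gives $\hat\zeta_l^TA_lP=\hat\zeta_l^TA_l$. Hence
$$\|A_l\|_F^2=\mu_l+\|A_lP\|_F^2\ge\mu_l+\nu_l .$$
We also have $\|z_{l-1}\|^2=\mu_1\cdots\mu_{l-1}$ and $\|\zeta_l\|^2=\nu_{l+1}\cdots\nu_D$. So the squared norm of the gradient is
$$\sum_{l=1}^D\mu_1\cdots\mu_{l-1}\,\nu_{l+1}\cdots\nu_D\ \le\ \prod_{l=1}^{D-1}(\mu_l+\nu_{l+1})\ \le\ S .$$
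The first inequality holds because the summands are distinct terms in the expansion of the product. The second is the AM–GM inequality.

*Step 3: several inputs.* Write $\vartheta=(w_1,\dots,w_m,W')$, where the $w_i$ are the columns of $W_1$ and $W'$ collects the later layers. The $i$-th output $\phi_i^\Gamma$ depends only on $(w_i,W')$ and is linear in $w_i$.

If $w_i\ne0$, put $\gamma_i=\|w_i\|/\|W_1\|_F$. The point $(w_i/\gamma_i,W')$ is a zero of $\phi_i^\Gamma$ of norm $\|\vartheta\|$. Apply Step 2 at this point, and use the identity $\phi_i^\Gamma(w,W')=\gamma_i\phi_i^\Gamma(w/\gamma_i,W')$. For every direction $(\dot w_i,\dot W')$ we obtain
$$|\dot\phi_i^\Gamma|^2\le S\big(\|\dot w_i\|^2+\gamma_i^2\|\dot W'\|^2\big).$$
If $w_i=0$, the derivative in $W'$ vanishes, and Step 2 gives the same bound with $\gamma_i=0$. Summing over $i$ and using $\sum_i\gamma_i^2\le1$ finishes the proof. ∎

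### A.2 Proofs of main theorems

**Proof of Theorem 1.** Write $s=|U^\perp|$ and $G=\mathcal L_c-\mathcal L(U)$. Since $V^*\le V_c$, the definition of $\eta$ gives
$$\varepsilon+\frac{a+p}2\le G+\eta .$$
In particular $G\ge-\eta$. Lemma 1(a), Lemma 1(b) and (1) now yield, for any depth,
$$G\le C_0s,\qquad\kappa\delta s^2\le\Lambda^2\big(2N(G+\eta)\big)^D. \tag{10}$$
Define $\kappa_0$ by $\kappa_0^{1/D}=\Delta/(3|\Theta^\circ|^2)$, and let $\eta_0=\min\{\kappa_0^{1/D},\Delta/4\}$.

Suppose that $\kappa\le\kappa_0$. Lemma 1(c) gives $\mathcal L(U)\le V^*+\eta\le\mathcal L_c-\Delta/4$, so $G\ge\Delta/4$.

Suppose that $\kappa>\kappa_0$. Then (10) gives $s\le C\max\{G,\eta\}^{D/2}$ with $C=\Lambda(4N)^{D/2}/\sqrt{\kappa_0\delta}$. If $G\le\eta$, the consensus alternative holds. If $G>\eta$, then $G\le C_0CG^{D/2}$. Since $D\ge3$, this forces $G\ge(C_0C)^{-2/(D-2)}$.

Thus, unless the consensus alternative holds,
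$$G\ge G_0:=\min\{\Delta/4,\,(C_0C)^{-2/(D-2)}\},\qquad s\ge G_0/C_0 .$$
Take $s_0=\min\{G_0,G_0/C_0\}$. ∎

**Proof of Theorem 2.** Write the minimum value as $V^*(\varepsilon,\rho)$. By Lemma 2(a), the limit
$$w(\kappa)=\lim_{\varepsilon\to0}V^*(\varepsilon,\kappa\varepsilon^{1-D})$$
exists. It is nondecreasing in $\kappa$ and at most $\mathcal L_c$. By Lemma 1(c), it is less than $\mathcal L_c$ for small $\kappa$.

At global minimizers $\eta\to0$. By (10), every limit point $G_*\in[0,\mathcal L_c]$ of $G$ satisfies
$$\kappa\delta G_*^2\le C_0^2\Lambda^2(2NG_*)^D .$$
Since $D\ge2$, this forces $G_*=0$ for large $\kappa$, and then $w(\kappa)=\mathcal L_c$. Hence $\kappa_c=\inf\{\kappa:w(\kappa)=\mathcal L_c\}$ lies in $(0,\infty)$.

If $\kappa<\kappa_c$, Lemma 1(a) gives $C_0\liminf|U^\perp|\ge\mathcal L_c-w(\kappa)>0$.

If $\kappa>\kappa_c$, choose $b\in(0,1)$ with $b^D\kappa>\kappa_c$. Use a minimizer for $(\varepsilon,\rho)$ as a competitor for $(b\varepsilon,b\rho)$, whose coupling is $b^D\kappa$. This gives
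$$V^*(b\varepsilon,b\rho)\le V^*(\varepsilon,\rho)-(1-b)\frac{a+p}2 .$$
Both minimum values tend to $\mathcal L_c$, so $a+p\to0$. Lemma 1(b) and (1) give $|U^\perp|\to0$. ∎

**Proof of Theorem 3.** The Clarke subdifferential of a definable function has a definable graph. So the fixed points with $V\le M$ form a definable set. By Lemma 2(b), we may replace the sequence by a definable curve $(\varepsilon,\kappa(\varepsilon),\Theta(\varepsilon))$ with the same limits.

Let $v(\varepsilon)\in[0,M]$ be the value of $V$ on this curve, and differentiate (4) by the chain rule. The terms containing $\Theta'$ cancel by (5). Since $\rho=\kappa\varepsilon^{1-D}$, for almost every $\varepsilon$ we have
$$2\varepsilon v'=a+\frac{\varepsilon\rho'}\rho\,p=a-(D-1)p+\frac{\varepsilon\kappa'}\kappa\,p .$$
Lemma 2(a) gives $\varepsilon v'\to0$ and $\varepsilon\kappa'\to0$. Therefore $a_*=(D-1)p_*$.

Next, pair (5) with $\Theta^\perp$. Writing $g=(g^j)_j$, we get
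$$p\le p+\varepsilon|\Theta^\perp|^2\le|g|\,|\Theta^\perp|\le|g|\sqrt{p/(\rho\delta)} ,$$
so $\rho\delta p\le|g|^2$. With $R$ as in the proof of Lemma 1(b), Assumption 2 and (2) give $|g|^2\le\Lambda^2R^{2D-2}h^2(1+M)$. Multiplying by $\varepsilon^{D-1}$ yields
$$\kappa\delta p\le\Lambda^2h^2(1+M)(\varepsilon+Na)^{D-1}.$$
Passing to the limit proves (7).

Finally, $(a_*+p_*)/2\le M$ gives $p_*\le2M/D$. Also, $p_*=0$ implies $|U^\perp|\to0$ along the original sequence, by Lemma 1(b). Both consequences now follow from (7). ∎

**Proof of Theorem 4.** The idea is to test a fixed point against the fixed points for nearby weight decays.

*Step 1: a curve of fixed points.* Pass to a subsequence on which $(a,p)\to(a_*,p_*)$. Since $U^\perp\ne0$, Lemma 1(b) gives $p_*>0$. Stability and global minimality are definable conditions. By Lemma 2(b), there is a definable $C^2$ curve $\Theta(\varepsilon)$ of points of the same kind, with the same $\kappa$ and the same limits $U,a_*,p_*$.

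*Step 2: scaling the disagreement.* The map $\phi$ is a polynomial of degree at most $D$, so we can expand
$$\phi\big(\bar\theta+y(\theta^j-\bar\theta)\big)=\sum_{i=0}^Dy^i\phi_i^j .$$
We have $\|\bar\theta\|=O(\varepsilon^{-1/2})$, and (6) gives $\|\theta^j-\bar\theta\|=O(\varepsilon^{(D-1)/2})$. Hence
$$\|\phi_i^j\|=O\big(\varepsilon^{-(D-i)/2}\,\varepsilon^{i(D-1)/2}\big)=O\big(\varepsilon^{D(i-1)/2}\big),$$
which tends to zero for $i\ge2$. The coefficient $\phi_0^j$ does not depend on $j$, and the $\phi_1^j$ have mean zero. Setting $y=1$ shows that $\phi_0^j\to\bar u$ and $\phi_1^j\to u^j-\bar u$. Consequently,
$$F(\varepsilon,y):=\mathcal L\big(\phi(\bar\Theta(\varepsilon)+y\Theta^\perp(\varepsilon))\big)\to\mathcal L(\bar U+yU^\perp),$$
and the first two derivatives in $y$ converge as well.

*Step 3: a two-parameter variation.* For $x>0$, let $\Psi_\varepsilon(x,y)$ be the value of $V$, with weight decay $\varepsilon$, at the point $\bar\Theta(\varepsilon/x)+y\Theta^\perp(\varepsilon/x)$. Put $\bar a(\varepsilon)=\varepsilon|\bar\Theta(\varepsilon)|^2$ and $e(\varepsilon)=\varepsilon|\Theta^\perp(\varepsilon)|^2$, so that $\bar a\to a_*$ and $e\to0$. Then
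$$\Psi_\varepsilon(x,y)=F(\varepsilon/x,y)+\frac x2\,\bar a(\varepsilon/x)+\frac{xy^2}2\,e(\varepsilon/x)+\frac{y^2}{2x^{D-1}}\,p(\varepsilon/x).$$
This converges pointwise to
$$\Psi(x,y)=\mathcal L(\bar U+yU^\perp)+\frac{a_*x}2+\frac{p_*y^2}{2x^{D-1}} .$$

The gradient and Hessian at $(1,1)$ also converge. Indeed, the first two $x$-derivatives of $v(\varepsilon/x)$ at $x=1$ are $-\varepsilon v'$ and $2\varepsilon v'+\varepsilon^2v''$. By Lemma 2(a), these tend to zero for each of the bounded definable functions $\bar a$, $e$, $p$, $F(\cdot,1)$ and $\partial_yF(\cdot,1)$.

*Step 4: the constants.* Since $\Theta(\varepsilon)$ is a stable fixed point, $\nabla\Psi_\varepsilon(1,1)=0$ and $\nabla^2\Psi_\varepsilon(1,1)\succeq0$. The same therefore holds for $\Psi$. The first-order conditions give $a_*=(D-1)p_*$ and
$$\mathcal L(\bar U+yU^\perp)=\mathcal L(U)-p_*(y-1)+\frac H2(y-1)^2,\qquad H=\nabla^2\mathcal L[U^\perp,U^\perp].$$
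The second-order condition reads
$$\begin{pmatrix}\frac12D(D-1)p_*&-(D-1)p_*\\-(D-1)p_*&H+p_*\end{pmatrix}\succeq0 .$$
Taking the determinant gives $H\ge\frac{D-2}Dp_*>0$. Thus $y^*=1+p_*/H$, and
$$t(U)=\frac H{H+p_*}\ge\frac{D-2}{2(D-1)} .$$

For global minimizers we also have $\Psi(x,0)\ge\Psi(1,1)$ for every $x>0$. Letting $x\to0$ gives $p_*+H/2\ge Dp_*/2$. So $H\ge(D-2)p_*$, and $t(U)\ge\frac{D-2}{D-1}$. ∎

**Proof of Theorem 5.** (a) We may assume that the lower limit is finite. Pass to a subsequence that attains it and on which $\sqrt\varepsilon\,\bar\theta\to\vartheta$ and $p\to p_*$. By (6), $\sqrt\varepsilon\,\theta^j\to\vartheta$ for every $j$, so $a\to\|\vartheta\|^2$.

By homogeneity, $\phi(\sqrt\varepsilon\,\theta^j)=\varepsilon^{D/2}\phi(\theta^j)\to0$. Hence $\phi(\vartheta)=0$, and Lemma 3 gives
$$\varepsilon^D\|\phi(\theta^j)-\phi(\theta^l)\|^2\le(S+o(1))\,\varepsilon\|\theta^j-\theta^l\|^2 .$$
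Summing with the weights of $\mathcal E$ and multiplying by $\rho/\varepsilon$ yields $\kappa\mathcal E(U)\le Sp_*$. By the AM–GM inequality,
$$\|\vartheta\|^2+p_*\ge D(Sp_*)^{1/D}\ge D(\kappa\mathcal E(U))^{1/D},$$
which proves (a).

(b) Choose $K\ge\max_{i,j}|u_i^j|$. Use two disjoint chains of hidden units, and set all other weights to zero.

- In the first chain, agent $j$ has first-layer row $b^{1-D}(u^j+K\mathbf 1)^T$, and all $D-1$ later weights equal $b>0$.
- In the second chain, every agent has first-layer row $K\mathbf 1^T$, intermediate weights $1$ and last weight $-1$.

All hidden preactivations are nonnegative, so $\phi(\theta^j)=u^j$. If $\mathcal E(U)=0$, take $b=1$; then $p=0$ and $a\to0$. Otherwise put $\mu=(\kappa\mathcal E(U))^{1/D}$ and $b^2=\mu/\varepsilon$. Then $a\to(D-1)\mu$ and $p=\kappa\mu^{1-D}\mathcal E(U)=\mu$. In both cases $V\to V_0(U)$.

(c) The first claim follows directly from (a) and (b). For the second we use the argument of [18]. Let $U$ be the unique minimizer of $V_0$ on a closed ball $\mathcal B$ centered at $U$. Since $V$ is coercive, it has a minimizer on the nonempty closed set $\{\Theta:\phi(\Theta)\in\mathcal B\}$. By (a) and (b), the predictions at these minimizers converge to $U$. They eventually lie in the interior of $\mathcal B$, and the minimizers are then local minimizers of $V$. ∎

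### A.3 Proofs for the examples

**Proof of Proposition 1.** Here $\mathcal E(U)=|U^\perp|^2$. For a given value of $|U^\perp|$, the loss is uniquely minimized on the ray $\bar Y+tY^\perp$, $t\ge0$. On this ray,
$$V_0=|Y^\perp|^2\psi(t),\qquad\psi(t)=\tfrac12(1-t)^2+ct^{2/D},$$
where $c$ ranges over $(0,\infty)$ with $\kappa$. This is the scalar thresholding problem of [19].

A given $t\in(0,1)$ is stationary for $c=\frac D2(1-t)t^{1-2/D}$. For this value of $c$,
$$\psi''(t)=1-\frac{D-2}D\cdot\frac{1-t}t,\qquad\psi(t)-\psi(0)=\frac t2\big(D-2-(D-1)t\big).$$
The first expression is positive when $t>\frac{D-2}{2(D-1)}$, and the second is negative when $t>\frac{D-2}{D-1}$. Since $\psi'$ is convex on $(0,\infty)$, there is no other positive local minimizer. Both claims follow. By Theorem 5(c) with $\beta=1$, they also show that the constants in Theorem 4 cannot be improved. ∎

**Proof of Proposition 2.** Here $U_r=(I+rQ)^{-1}$ as a matrix. Therefore, for finite $r$,
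$$q=\tfrac1N\operatorname{tr}(I+rQ)^{-1},\qquad\mathcal E=-\frac{dq}{dr},\qquad\mathcal L=\tfrac12(1-q-r\mathcal E).$$

(a) The eigenvalues of $Q$ are $\xi=\frac23(1-\cos k)$ with $k=2\pi i/N$. The quantities $q$, $\mathcal E$ and $2\mathcal L$ are the averages over these eigenvalues of
$$\frac1{1+r\xi},\qquad\frac\xi{(1+r\xi)^2},\qquad\frac{(r\xi)^2}{(1+r\xi)^2}.$$
As functions of $k$, these have total variation bounded uniformly in $r$. So the Riemann sums converge uniformly in $r\in[0,\infty]$. The limits are
$$q=(1+4r/3)^{-1/2},\qquad\mathcal E=\tfrac23q^3,\qquad\mathcal L=\tfrac12-\tfrac34q+\tfrac14q^3 .$$
Hence every limit point of the optimal values of $q$ minimizes
$$\psi(q)=\tfrac12-\tfrac34q+\tfrac14q^3+cq^{3/D}\quad\text{on }[0,1],\qquad c=\tfrac D2(2\kappa/3)^{1/D}.$$

A given $q\in(0,1)$ is stationary exactly for $c=\frac D4(1-q^2)q^{1-3/D}$. For $D\le3$, $\psi$ is strictly convex, so this $q$ is its unique minimizer. For $D\ge4$, $\psi'$ is strictly convex and $\psi'(1)>0$, so $\psi$ has at most one local minimizer besides $0$. At a stationary point,
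$$\psi(q)-\psi(0)=\frac q4\big(D-3-(D-1)q^2\big).$$
If this is negative, $q$ is the unique global minimizer. If it is positive, $q$ is not a global minimizer. This proves (a).

(b) We use a path argument that is standard for return probabilities; see [20]. The matrix $U_r$ is symmetric, and its rows $u^j$ are probability vectors. In particular, $\mathcal E(U_r)=\frac1N\sum_j\langle u^j,Qu^j\rangle$.

Suppose that $v=u_j^j\ge2/N$. Fewer than $2/v\le N$ coordinates of $u^j$ exceed $v/2$. Since the graph is connected, a path with at most $2/v$ edges joins $j$ to a coordinate of size at most $v/2$. The Cauchy–Schwarz inequality along this path gives $\langle u^j,Qu^j\rangle\ge\pi_0v^3/8$. Averaging over $j$ and using concavity of the cube root,
$$q\le\frac2N+2\Big(\frac{\mathcal E}{\pi_0}\Big)^{1/3}. \tag{11}$$

Expanding the square in the loss gives $\mathcal L\ge\frac12-q$. Compare a global minimizer with $U=0$ and with $U=Y$, noting that $V_0(0)=\frac12$ and $\mathcal E(Y)\le1$. This yields
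$$\frac D2(\kappa\mathcal E)^{1/D}\le q,\qquad\frac12-q\le\frac D2\kappa^{1/D}.$$
If $q\ge\frac14$, the claim holds. Otherwise these two inequalities give $\mathcal E\le(4q)^D$. If also $q>4/N$, then (11) gives $q\le4\pi_0^{-1/3}(4q)^{D/3}$. Equivalently, $(4q)^{D-3}\ge\pi_0/4096$, which is the stated bound. ∎
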